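# Constant, Logarithmic or Linear: A Trichotomy for Safe Sim-to-Real Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe sim-to-real transfer in large state spaces. The simulator may be arbitrarily wrong on an unknown region, and the agent knows only a class $\mathfrak B$ that contains this region. The agent must stay feasible in every real episode and return a feasible policy that nearly matches the best policy that does not rely on the region. For every class $\mathfrak B$, we determine how the minimax number of real episodes grows with the number $n$ of time-state-action triples. Only three behaviors occur: it is bounded, of order $\log n$, or of order $n$, up to logarithms of these quantities. Two combinatorial parameters of $\mathfrak B$ decide which one holds. In the bounded case the sample complexity is always polynomial. In the other two cases our bounds also match, up to logarithms, in the horizon, the accuracy and the safety margin. No separation gap is needed, and no structure is imposed on the simulator or on the real dynamics inside the region.

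## 1 Introduction

Simulators make reinforcement learning (RL) practical in systems that are too large or too fragile to explore directly. Their errors are often local: a vehicle model fails above some speed, or a robot model fails on one patch of floor. The designer may know what such a region looks like without knowing where it is. Finding it takes real data, which must be collected without violating a safety constraint. This leads to the question:

> *For which kinds of mismatch does a simulator make safe learning cheap, however large the system?*

One line of work locates and corrects the mismatch transition by transition. Qu et al. (2025) do so without constraints. Ni and Kamgarpour (2026) do so in constrained Markov decision processes (CMDPs), with safe exploration and reward-free planning. Both assume a known gap between small and large errors, and both pay at least once for every state-action pair. Ni and Kamgarpour leave function approximation and lower bounds open.

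A second line of work avoids the mismatch. Jiang (2018) obtains bounds that depend on the number of incorrect transitions rather than the size of the system, and Vemula et al. (2020) plan around observed errors in deterministic systems. These methods record errors point by point or ball by ball. They do not exploit the shape of a large region, and they do not explore safely.

A third line of work studies general decision making with partially specified models (Chen and Rakhlin, 2025; Appel and Kosoy, 2025). Its bounds involve a variational coefficient and leave a gap that is logarithmic in the size of the class. They therefore cannot separate the first two cases of our trichotomy. For general bandit classes, no combinatorial dimension characterizes learnability (Brukhim et al., 2025).

We show that transfer under localized mismatch does admit such a characterization. Our contributions are as follows.

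1. We classify all classes of mismatch regions by two comatching numbers $w_1\le w_2$ (Theorem 4.1). The cost is bounded if $w_2<\infty$, logarithmic if $w_1<w_2=\infty$, and linear if $w_1=\infty$.
2. We give an algorithm that attains these rates with safe exploration and an exactly feasible output (Theorem 4.2). Both safety guarantees survive misspecification of the class.
3. We prove lower bounds for every class (Theorem 4.3). We also show that reward-free planning and competing with the unrestricted optimum each force a linear cost (Proposition 4.4). Our objective relaxes these two requirements of Ni and Kamgarpour (2026).

## 2 Problem setting

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[y]_+=\max\{y,0\}$. The letter $C$ denotes sufficiently large absolute constants, which may differ between occurrences. The expression $\widetilde O(y)$ hides a fixed power of $\log(2yH/\delta)$.

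### 2.1 Constrained Markov decision processes

A CMDP has finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, an initial state $s_1$ and a kernel $P$. A *triple* is $z=(h,s,a)$, and the *size* of the CMDP is $H|\mathcal S||\mathcal A|$. The reward $r$ and the constraint utility $c$ map triples to $[0,1]$. For $f\in\{r,c\}$ and a Markov policy $\pi$, let
$$V_f^{P,\pi}=\mathbb E_{P,\pi}\sum_{h=1}^H f(z_h).$$
The policy is *feasible* if $V_c^{P,\pi}\ge\ell$, where $\ell\in[0,H]$. The mixture $\alpha\pi+(1-\alpha)\pi'$ selects one of the two policies at the start of an episode. Deployed and returned policies may be mixtures.

### 2.2 Safe sim-to-real transfer

The agent knows $r,c,\ell$ and a simulator $P^{\rm sim}$. It accesses $P^{\rm real}$ only by running episodes. It also knows a feature map $\phi$ from triples to a set $\mathcal X$, and a nonempty class $\mathfrak B$ of subsets of $\mathcal X$, called *regions*. Some feature $x_\circ$ lies in no region and is available to mark trusted triples. An unknown region $B^\star\in\mathfrak B$ contains the mismatch, in the sense of Assumption 2.2.

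For $F\subseteq\mathcal X$, the *stopped value* counts utility only up to the first visit to $F$:
$$V_f^{P,\pi}(F)=\mathbb E_{P,\pi}\sum_{h=1}^H f(z_h)\,\mathbf 1\{\phi(z_1),\dots,\phi(z_{h-1})\notin F\}.$$
Our benchmark is a constrained version of the one in Jiang (2018):
$$\mathrm{OPT}=\max\big\{V_r^{{\rm real},\pi}(B^\star):\ V_c^{{\rm real},\pi}(B^\star)\ge\ell\big\},$$
with $\mathrm{OPT}=0$ if the set is empty. If some optimal feasible policy avoids $B^\star$, then OPT is the unrestricted optimum of the real CMDP.

**Objective.** Deploy only policies that are feasible in the real world (*safe exploration*), and return a feasible policy $\pi^{\rm out}$ with $V_r^{{\rm real},\pi^{\rm out}}\ge \mathrm{OPT}-\epsilon$.

### 2.3 Assumptions

**Assumption 2.1 (Slater's condition).** The agent knows a policy $\pi^0$ and a margin $\xi\in(0,H]$ with $V_c^{{\rm real},\pi^0}\ge\ell+\xi$.

**Assumption 2.2 (Localized mismatch).** For a known $\epsilon_s\ge0$, we have $\|P^{\rm real}(\cdot\mid z)-P^{\rm sim}(\cdot\mid z)\|_{\rm TV}\le\epsilon_s$ whenever $\phi(z)\notin B^\star$.

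Inside $B^\star$, errors may have any size and may differ between triples with the same feature.

Fix $\mathfrak B,H,\xi,\epsilon,\delta$. Let $N(n)$ be the least $N$ for which some algorithm, on every instance of size at most $n$ with $\epsilon_s=0$, stops within $N$ episodes and meets the Objective with probability at least $1-\delta$.

**Definition 2.3 (Comatching numbers).** A *$k$-comatching of size $K$* consists of regions $B_1,\dots,B_K$ and sets $T_1,\dots,T_K\subseteq\mathcal X$ with $|T_i|\le k$, such that
$$T_i\cap B_j=\emptyset\iff i=j .$$
Let $w_k\in\{1,2,\dots,\infty\}$ be the supremum of these sizes.

One can think of $K$ routes, each passing through at most $k$ features, such that each candidate region blocks all routes but one. The parameter $w_1$ is the comatching number studied by Fabiański et al. (2019) and Pohoata et al. (2025).

## 3 Algorithm Design

Algorithm 1 searches over a reward level $u$. At each level, a *rule* proposes policies that do well in the simulator without relying on a suspected region. Each proposal is screened safely in the real world. If it is rejected, the rule learns from the rejection. We give one rule for each case of the trichotomy, and each rule specifies a number of rounds $J$.

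From now on, the algorithm replaces $\mathcal X$ by the image of $\phi$ and identifies regions that agree on it. This does not increase any $w_k$. Let $M$ be the number of remaining regions, and let $\overline{\mathfrak B}$ be the family of their intersections, including $\mathcal X$. Set
$$\lambda=\frac{\xi\epsilon}{24H^2},\qquad \iota=C\log\frac{JH}{\lambda\delta},\qquad m=\Big\lceil\frac{2\iota}{\lambda^2}\Big\rceil,\qquad \kappa=\lambda m .$$
At level $u$, the *targets* are $t_r=u$ and $t_c=\ell-\lambda H$. Let $\mathcal V_u$ be the set of regions $B$ for which some Markov policy $\pi_B$ satisfies $V_f^{{\rm sim},\pi_B}(B)\ge t_f$ for both $f$.

> **Algorithm 1: Safe transfer under localized mismatch**
>
> 1. Set $u^-=0$, $u^+=H$ and $\pi^{\rm out}=\pi^0$.
> 2. If $u^+-u^-\le\lambda H$, return $\pi^{\rm out}$. Otherwise initialize the rule at level $u=(u^-+u^+)/2$.
> 3. For at most $J$ rounds, and while the rule has a proposal $\pi$, screen $\pi$.
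>    - If $\pi$ is accepted, set $u^-=u$ and $\pi^{\rm out}=\alpha_m\pi+(1-\alpha_m)\pi^0$, and go to Line 2.
>    - If $\pi$ is rejected, run the rule's update.
> 4. Set $u^+=u$ and go to Line 2.

**Screening safely.** We mix with the baseline as Ni and Kamgarpour (2026) do, but we certify the mixing weight from observed returns alone. Let $\alpha_0=\xi/(\xi+H)$ and
$$\alpha_j=\frac{\xi}{\xi+H\min\{1,11\kappa/j\}},\qquad j\in[m].$$
To collect the $(j+1)$st rollout of $\pi$, deploy $\alpha_j\pi+(1-\alpha_j)\pi^0$ until an episode selects $\pi$. Let $G_{f,i}$ be the $f$-return of rollout $i$, and put $S_f(j)=\sum_{i\le j}(t_f-G_{f,i})/H$. *Reject* $\pi$ with label $(f,j)$ at the first $j\le m$ for which some $S_f(j)\ge9\kappa$. If there is no such $j$, *accept* $\pi$.

**Choosing a suspected region.** For a family $\mathcal V$ of active regions, let $q(x)$ be the fraction of its members that exclude $x$.

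**Lemma 3.1.** Every nonempty family $\mathcal V$ has a member $\hat B$ such that $q(x)\ge1/w_1$ for all $x\notin\hat B$.

We call such a member *central*. Any error outside a central region contradicts at least a $1/w_1$ fraction of the family.

**Rule 1: certificates.** This rule removes all dependence on $n$. No triple need ever be visited twice, so individual transitions cannot be tested. Even so, the data identify a subset of $B^\star$ that explains the failure of a policy.

**Lemma 3.2 (Localization).** Suppose $\epsilon_s\le\lambda/H$. From $m'=\lceil Cw_1^3H^2\iota/\lambda^2\rceil$ real rollouts of $\pi$, one can compute $F\in\overline{\mathfrak B}$ such that, with probability at least $1-e^{-\iota}$,
$$F\subseteq B^\star\qquad\text{and}\qquad V_f^{{\rm sim},\pi}(F)\le V_f^{{\rm real},\pi}+3\lambda H.$$

Conversely, a few features are enough to certify that a policy does not fail.

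**Lemma 3.3 (Certificates).** Let $k=\lceil C(w_1H/\lambda)\log(w_1H/\lambda)\rceil$. Every $B\in\mathcal V_u$ has a set $T_B\subseteq\mathcal X\setminus B$ of size at most $k$ with the following property. If $F\in\overline{\mathfrak B}$ is disjoint from $T_B$, then $V_f^{{\rm sim},\pi_B}(F)\ge t_f-\lambda H$ for both $f$.

Choose an inclusion-minimal $\mathcal P\subseteq\mathcal V_u$ such that every member of $\mathcal V_u$ is disjoint from $T_B$ for some $B\in\mathcal P$. Let $X_0=\bigcup_{B\in\mathcal P}T_B$. The active family starts as the set of distinct traces of $\mathcal V_u$ on $X_0$.

In each round, take a central trace $\hat B$ and propose $\pi_B$ for some $B\in\mathcal P$ with $T_B\cap\hat B=\emptyset$. After a rejection with label $(f,j)$, collect $m'$ fresh rollouts at weight $\alpha_0$ and compute $F$ by Lemma 3.2. Remove every trace that does not contain $F\cap X_0$. Set $J=\lfloor w_1^2\log(kw_k+1)\rfloor+1$.

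This value of $J$ involves $w_k$ for a large $k$. The next lemma controls it through $w_2$.

**Lemma 3.4 (Two features suffice).** For all $k\ge2$, $\ \log w_k\le Cw_1k^4\log^2(2w_2)$.

**Rule 2: shared debts.** This rule has the optimal dependence on $H,\xi,\epsilon$. Start with $\mathcal V=\mathcal V_u$ and a debt $D_B=0$ for each region. In each round, propose $\pi=\pi_{\hat B}$ for a central $\hat B$.

After a rejection with label $(f,j)$, collect $j$ fresh rollouts with the weights $\alpha_0,\dots,\alpha_{j-1}$. Let $Q$ be the simulator action-value function of $\pi$ for $f$, stopped at $\hat B$. In a rollout, let $\tau$ be the first step whose feature lies in $\hat B$, or $H$ if there is none. Define
$$U_h=\frac1H\Big(\sum_{i<h}f(z_i)+Q(z_h)\Big)\in[0,1],\qquad \psi(y)=y+4\lambda y^2 .$$
The *loss* of a step $h<\tau$ is
$$Y_h=\psi(U_h)-\psi(U_{h+1})-2\epsilon_s .$$
Process these steps as they occur, writing $x=\phi(z_h)$. If the current value of $q(x)$ is below $1/(2w_1)$, *interrupt* the round. Otherwise charge every active $B\not\ni x$ by
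$$D_B\leftarrow\Big[D_B+\frac{Y_h}{2w_1q(x)}\Big]_+,$$
and remove all regions with $D_B\ge\kappa$. Set $J=\lceil24w_1\log(eM)\rceil$.

**Rule 3: individual debts.** This rule ignores the class. Each feature $x$ has a debt $D_x$, initially zero. At the start of a round, put $\hat B=\{x:D_x\ge\kappa\}$ and propose any Markov policy whose simulator values stopped at $\hat B$ meet the targets. After a rejection, compute losses as in Rule 2 and charge $D_x\leftarrow[D_x+Y_h]_+$ for $x=\phi(z_h)$. Interrupt the round as soon as a debt reaches $\kappa$. Set $J=12n$.

## 4 Theoretical Guarantees

Write $\Lambda=H^4/(\xi^2\epsilon^2)$. Our main result is the following classification.

**Theorem 4.1 (Trichotomy).** Let $H\ge3$, $\xi\le H/12$, $\epsilon\le H/96$, $\delta\le1/4$ and $n\ge96H$. Every class $\mathfrak B$ falls into exactly one of three cases.

1. **Constant.** If $w_2<\infty$, then for all $n$,
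$$N(n)\le\mathrm{poly}\big(w_1,\log (2w_2),H,1/\xi,1/\epsilon,\log(1/\delta)\big).$$
2. **Logarithmic.** If $w_1<\infty$ and $w_2=\infty$, then
$$\Omega\big(\Lambda\log(n/H)\big)\le N(n)\le\widetilde O\big(w_1^2\Lambda\log n\big).$$
3. **Linear.** If $w_1=\infty$, then $\ \Omega(\Lambda n)\le N(n)\le\widetilde O(\Lambda n)$.

It follows from the next two theorems.

**Theorem 4.2 (Upper bounds).** Let Assumptions 2.1 and 2.2 hold on an instance of size at most $n$, with $\epsilon\le H$ and $\epsilon_s\le\xi\epsilon/(24H^3)$. With probability at least $1-\delta$, Algorithm 1 meets the Objective and uses at most

- $\widetilde O\big(w_1^{10}H^6\lambda^{-7}\log^2(2w_2)\big)$ episodes under Rule 1;
- $\widetilde O\big(\Lambda w_1\log(eM)\big)$ episodes under Rule 2, where $M\le(n+1)^{w_1}$;
- $\widetilde O(\Lambda n)$ episodes under Rule 3.

Safe exploration and feasibility of the output hold even without Assumption 2.2.

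**Theorem 4.3 (Lower bound).** In the parameter range of Theorem 4.1, every class with $w_1\ge2$ satisfies
$$N(n)=\Omega\Big(\Lambda\big(\min\{w_1,n\}+\log\min\{w_2,n/H\}\big)\Big).$$
This holds even if exploration may be unsafe, and on instances where OPT is the unrestricted optimum.

If $w_2\ge2$, then two regions are incomparable, so $w_1\ge2$. Theorem 4.3 therefore applies in cases 2 and 3.

In the linear case, $\Lambda n=|\mathcal S||\mathcal A|H^5/(\xi^2\epsilon^2)$ is also the cost of learning an exactly feasible policy with no simulator and unrestricted exploration (Liu et al., 2026). For these classes, the simulator saves at most logarithmic factors in the worst case. At the other extreme, a class whose cost is bounded in $n$ at horizon three has a polynomial cost, independent of $n$, at every horizon.

The next result explains our choice of objective. Part (a) follows the argument of Jiang (2018).

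**Proposition 4.4.** Take the parameter range of Theorem 4.1 with $\epsilon\le1/4$, and let $\mathfrak B$ contain two distinct regions. Then $\Omega(n)$ episodes are necessary if either (a) OPT is replaced by the unrestricted optimum, or (b) the reward is revealed only after exploration. This holds even when both kernels are deterministic and differ on at most one triple.

**Proof sketch.** Screening gives safety and reduces the problem to bounding the number of rejections at a level with $B^\star\in\mathcal V_u$. Under Rule 1, minimality of $\mathcal P$ produces a $k$-comatching, so Lemma 3.4 bounds $|X_0|$ independently of $n$. Each rejection reveals a point of $B^\star$ outside the central trace, which removes a $1/w_1$ fraction of the traces.

Under Rule 2, losses telescope to the gap between predicted and observed returns. This gap is shared among the regions that declared the visited features reliable. The quadratic term in $\psi$ offsets sampling noise, so $B^\star$ survives without an extra factor of $H$. The lower bounds turn comatchings into routes, exactly one of which is undamaged. Appendix B gives the full proofs.

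## 5 Examples

**Constant cost.** Thresholds of a known score form a chain, so $w_2=1$. For unions of at most $d$ cells of a known partition, the set-pairs inequality of Bollobás (1965) gives $w_2\le\binom{d+2}{2}$.

For zero sets of functions in a $d$-dimensional linear space, such as algebraic contact surfaces of bounded degree, $w_2\le d^2$. Indeed, suppose $B_j=\{p_j=0\}$ and $T_i=\{x_i,y_i\}$ form a comatching. The matrix $(p_j(x_i)p_j(y_i))_{i,j}$ is diagonal and invertible. It is also the entrywise product of two matrices of rank at most $d$.

**Logarithmic cost.** Axis-parallel boxes in $\mathbb R^d$ have $w_1\le2d$, because each point of a 1-comatching is the unique extreme point in one of the $2d$ coordinate directions. Already for intervals, $B_i=[i,i+K]$ and $T_i=\{i-\frac12,\,i+K+\frac12\}$, $i\in[K]$, show that $w_2=\infty$.

**Linear cost.** A half-plane can cover all but any one of $K$ points on a circle. A union of two intervals can do the same on a line. Both classes have $w_1=\infty$.

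Small VC dimension is therefore not sufficient for cheap transfer. Finite Littlestone dimension is not necessary, as thresholds show.

## 6 Conclusion and future work

We classified every class of mismatch regions by the real-world cost of safe transfer. Up to logarithms of the cost, it is constant, logarithmic or linear in the size of the system.

**Limitations and future work.** The results are worst-case over simulators, and a particular simulator can be easier. Rules 1 and 2 enumerate regions and are not computationally efficient in general. The polynomial in the constant case has large degree, and we do not know whether a rate proportional to $\Lambda$ is always attainable there without dependence on $n$. Our benchmark gives no credit for exploiting the real dynamics inside the region. By Proposition 4.4, competing with the unrestricted optimum at sublinear cost requires further assumptions.

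## A Comparison with related work

| Work | Mismatch | Safe exploration | Benchmark | Growth in $n$ |
|---|---|---|---|---|
| Jiang (2018) | few triples | no | stopped | none |
| Qu et al. (2025) | known gap | no | unrestricted | at least linear |
| Ni and Kamgarpour (2026) | known gap | yes | unrestricted, all rewards | at least linear |
| This work | any class, no gap | yes | stopped | $1$, $\log n$ or $n$, with lower bounds |

**Remark.** Several ingredients adapt known ideas.

- Lemma 3.1 is a Helly-type halving argument of the kind used by Hanneke et al. (2021).
- Small covering families are obtained from comatching bounds by Fabiański et al. (2019) and, in metric form, by Kluk et al. (2026).
- Lemma 3.4 uses the packing approach to Ramsey problems of Fox et al. (2019).
- The debts are CUSUM statistics (Page, 1954) with importance weights as in Auer et al. (2002). Lim et al. (2013) test individual transitions through value residuals, as Rule 3 does.
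- The lower bounds use the Slater amplification of Vaswani et al. (2022) and the waiting state of Domingues et al. (2021).

## B Proofs

### B.1 Combinatorial lemmas

**Lemma B.1.** The family $\overline{\mathfrak B}$ has VC dimension at most $w_1$. For any regions $(B_j)_{j\in I}$, so does the family of index sets $\{j:x\in B_j\}$, $x\in\mathcal X$. Moreover, the intersection of any family of regions equals the intersection of at most $w_1$ of them.

*Proof.* Suppose $\overline{\mathfrak B}$ shatters $X$. For each $x\in X$, some intersection of regions has trace $X\setminus\{x\}$, so one of these regions has that trace. This is a 1-comatching of size $|X|$.

If an index set is shattered, then for each $j$ in it some point lies in all its regions except $B_j$. This is again a 1-comatching. The same is true of an inclusion-minimal subfamily with a given intersection. ∎

*Proof of Lemma 3.1.* Suppose no member of $\mathcal V$ contains $\{x:q(x)<1/w_1\}$. Take a minimal subset $X$ of this set that is contained in no member. It is nonempty. For each $x\in X$, some member contains $X\setminus\{x\}$ and excludes $x$. Hence $|X|\le w_1$. Every member excludes a point of $X$, so $1\le\sum_{x\in X}q(x)<1$, a contradiction. ∎

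*Proof of Lemma 3.4.* We may assume $w_2<\infty$. Take a $k$-comatching $(B_i,T_i)$ of size at least two, and list $T_i=\{x_i^1,\dots,x_i^k\}$, with repetitions if necessary.

Say that an ordered pair $(i,j)$ *has color* $(a,b)\in[k]^2$ if $x_i^a\in B_j$ and $x_j^b\in B_i$. Every pair with $i\ne j$ has at least one color, and $(i,i)$ has none. A *0-tree* is a single index. A *$d$-tree* is a union $I_1\cup I_2$ of two $(d-1)$-trees such that all pairs in $I_1\times I_2$ share a color. In particular, $I_1$ and $I_2$ are disjoint.

*Step 1: trees are shallow.* For a color $\gamma=(a,b)$, let $\omega_\gamma(I)$ be the largest size of a subset of $I$ in which any two indices have color $\gamma$ in some order. On such a subset, the sets $\{x_i^a,x_i^b\}$ give a 2-comatching. Thus $\omega_\gamma(I)\le w_2$.

For a tree $I_1\cup I_2$, the shared color satisfies $\omega_\gamma(I_1\cup I_2)\ge\omega_\gamma(I_1)+\omega_\gamma(I_2)$. Every other $\omega_\gamma$ is monotone under inclusion. Hence
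$$\prod_\gamma\omega_\gamma(I_1\cup I_2)\ge\prod_\gamma\omega_\gamma(I_1)+\prod_\gamma\omega_\gamma(I_2).$$
By induction, a $d$-tree satisfies $2^d\le w_2^{k^2}$. So there is no $d^\star$-tree for $d^\star=\lfloor k^2\log_2w_2\rfloor+1$.

*Step 2: large sets contain deep trees.* Put $\eta=2^{-d^\star}k^{-2}$ and $R=4k^2(C/\eta)^{2w_1}$. We show by induction on $d\le d^\star$ that every index set $I$ with $|I|\ge R^d$ contains a $d$-tree. The case $d=0$ is immediate.

For $d\ge1$, let $\Gamma_\gamma(i)$ be the set of $j\in I$ such that $(i,j)$ has color $\gamma$. Each $i$ has a color with $|\Gamma_\gamma(i)|\ge|I|/(2k^2)$. One color $\gamma=(a,b)$ therefore serves at least $|I|/k^2$ indices. Now
$$\Gamma_\gamma(i)=\{j\in I:x_i^a\in B_j\}\cap\{j\in I:x_j^b\in B_i\}.$$
By Lemma B.1, each of the two sets ranges over a family of VC dimension at most $w_1$ as $i$ varies. By Lemma C.1(iii), each family splits into at most $(C/\eta)^{w_1}$ groups whose members differ in at most $\eta|I|/4$ elements. Among the indices served by $\gamma$, we obtain a set $I'$ with $|I'|\ge|I|/R$ on which the sets $\Gamma_\gamma(i)$ differ pairwise in at most $\eta|I|/2$ elements.

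By induction, $I'$ contains a $(d-1)$-tree $I_1$. Since $|I_1|=2^{d-1}$,
$$\Big|\bigcap_{i\in I_1}\Gamma_\gamma(i)\Big|\ge\frac{|I|}{2k^2}-2^{d-1}\frac{\eta|I|}{2}\ge\frac{|I|}{4k^2}\ge R^{d-1}.$$
This intersection contains a $(d-1)$-tree $I_2$, and $I_1\cup I_2$ is a $d$-tree.

The two steps give $w_k\le R^{d^\star}$. Hence $\log w_k\le Cw_1d^\star(d^\star+\log k)\le Cw_1k^4\log^2(2w_2)$. ∎

### B.2 Localization and certificates

*Proof of Lemma 3.2.* For every step $h$ of every real rollout, draw an independent simulator continuation of $\pi$ starting from $z_h$. For $F\in\overline{\mathfrak B}$, let $\widetilde Q_h^F$ be the $f$-return of this continuation stopped at $F$, and put $\widetilde Q_{H+1}^F=0$. Define
$$\rho_h^F=\frac{\widetilde Q_h^F-f(z_h)-\widetilde Q_{h+1}^F}{H}\in[-1,1].$$
Telescoping gives
$$\mathbb E\sum_h\rho_h^F=\frac{V_f^{{\rm sim},\pi}(F)-V_f^{{\rm real},\pi}}{H}.\tag{1}$$
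If $\phi(z_h)\in F$, then $\widetilde Q_h^F=f(z_h)$ and $\rho_h^F\le0$. If $\phi(z_h)\notin F\cup B^\star$, the simulator's Bellman equation and Assumption 2.2 give $\mathbb E[\rho_h^F\mid z_h]\le\epsilon_s$.

For $F,F'\in\overline{\mathfrak B}$ and $B\in\mathfrak B$, define
$$g_{F,F',B}=\sum_h\mathbf 1\{\phi(z_h)\in F'\setminus B\}\,(\rho_h^F-\epsilon_s)\in[-2H,2H].$$
The two observations above show that $\mathbb E g_{F,F',B^\star}\le0$ for all $F,F'$.

The sample and its continuations contain at most $m'H^2$ features. By Lemmas B.1 and C.1(i), the functions $g$ take at most $(m'H^2+1)^{3w_1}$ distinct value vectors on it. Under Rule 1 we have $J\ge w_1$, so $\iota\ge\log(w_1H/\lambda)$. Lemma C.2 and the choice of $m'$ then show that, with probability at least $1-e^{-\iota}$, every empirical mean $\hat g$ is within $\lambda/w_1$ of $\mathbb Eg$. We work on this event.

Say that $B$ *survives* if $\hat g_{F,F',B}\le\lambda/w_1$ for all $F,F'$. Output the intersection $F$ of the surviving regions. Since $B^\star$ survives, $F\subseteq B^\star$.

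By Lemma B.1, $F=B_1\cap\dots\cap B_p$ for some $p\le w_1$ surviving regions. Put $F_i'=B_1\cap\dots\cap B_{i-1}$, with $F_1'=\mathcal X$. The sets $F_i'\setminus B_i$ partition $\mathcal X\setminus F$, and residuals on $F$ are nonpositive. Therefore, with the expectation over a fresh sample,
$$\mathbb E\sum_h\rho_h^F\le H\epsilon_s+\sum_{i=1}^p\mathbb E g_{F,F_i',B_i}\le\lambda+p\,\frac{2\lambda}{w_1}\le3\lambda .$$
Equation (1) completes the proof. ∎

*Proof of Lemma 3.3.* Let $\nu$ be the law of $\phi(z_h)$ under $\pi_B$ in the simulator, with $h$ uniform on $[H]$. The sets $F\setminus B$, for $F\in\overline{\mathfrak B}$, have VC dimension at most $w_1$. By Lemma C.1(ii), some $T_B\subseteq\mathcal X\setminus B$ of size at most $k$ meets every such set of measure at least $\lambda/H$.

If $F\cap T_B=\emptyset$, a simulator trajectory therefore visits $F\setminus B$ with probability less than $\lambda$. On all other trajectories, the return stopped at $F$ is at least the return stopped at $B$. Hence $V_f^{{\rm sim},\pi_B}(F)\ge V_f^{{\rm sim},\pi_B}(B)-\lambda H\ge t_f-\lambda H$. ∎

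### B.3 Concentration events

**Lemma B.2.** Consider a step $h<\tau$ with $\phi(z_h)\notin B^\star$. Conditionally on the history through $z_h$, we have $\mathbb E e^{a\lambda Y_h}\le1$ for all $a\in[0,1]$.

*Proof.* Let $\Delta=U_{h+1}-U_h$. Since $\phi(z_h)\notin\hat B$, the simulator's Bellman equation and Assumption 2.2 give $\mathbb E\Delta\ge-\epsilon_s$. Put
$$Y'=Y_h+2\epsilon_s=-(1+8\lambda U_h)\Delta-4\lambda\Delta^2 .$$
Since $\lambda\le1/24$, the function $\psi$ is 2-Lipschitz on $[0,1]$, so $|Y'|\le2|\Delta|\le2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{a\lambda Y'}\le1+2a\lambda\epsilon_s-4a\lambda^2\mathbb E\Delta^2+4a^2\lambda^2\mathbb E\Delta^2\le e^{2a\lambda\epsilon_s}.\qquad∎$$

For a proposal $\pi$, let $\mu_f=(t_f-V_f^{{\rm real},\pi})/H$. Let $\mathcal E$ be the event that the following statements hold throughout the run.

- **(E1)** In every screening, $|S_f(j)-j\mu_f|\le\kappa$ for both $f$ and all $j$.
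- **(E2)** Every rollout collected at weight $\alpha$ takes at most $2\iota/\alpha$ episodes.
- **(E3)** Under Rule 1, every application of Lemma 3.2 succeeds.
- **(E4)** Under Rules 2 and 3, let $Z_i=U_1-G_{f,i}/H$ for rollout $i$ of an update. Then $\sum_{i\le j'}Z_i\ge j'\mu_f-\kappa$ for all $j'$.
- **(E5)** Under Rule 2, the debt of $B^\star$ never reaches $\kappa$. Under Rule 3, no feature outside $B^\star$ has a debt that reaches $\kappa$.

**Lemma B.3.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Given the past, the rollouts in a screening or an update are i.i.d. We have $\kappa^2/m\ge2\iota$, $Z_i\in[-1,1]$ and $\mathbb EZ_i\ge\mu_f$. By Hoeffding's maximal inequality, (E1) and (E4) fail with probability at most $2e^{-\iota}$ per batch and utility. Each instance of (E2) or (E3) fails with probability at most $e^{-\iota}$.

For (E5), fix a level and one of the debts in question. List the at most $JmH$ charged steps in time order. Step $t$ adds $a_tY_t$ to this debt before truncation at zero. The coefficient $a_t\in[0,1]$ is determined before the transition, and it vanishes when the feature lies in $B^\star$. By Lemma B.2, $\exp(\lambda\sum_{t=t_0}^{t_1}a_tY_t)$ is a supermartingale in $t_1$ for every $t_0$. Ville's inequality shows that the sum ever reaches $\kappa$ with probability at most $e^{-\lambda\kappa}\le e^{-\iota}$. A positive debt always equals one of these sums.

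We have $J\ge w_1$ under Rule 1 and $J\ge n$ under Rule 3. The total number of events is thus polynomial in $J,H,1/\lambda$ and $\iota$. A union bound completes the proof when the constant in $\iota$ is large enough. ∎

### B.4 Proof of Theorem 4.2

We work on $\mathcal E$. By (E1), a rejection with label $(f,j)$ implies
$$j\mu_f\ge8\kappa,\qquad\text{and hence}\qquad\mu_f\ge8\lambda.\tag{2}$$
If there is no rejection in the first $j\ge1$ rollouts, then $\mu_f\le10\kappa/j$ for both $f$. Since $\lambda\le\kappa/j$, this gives
$$V_c^{{\rm real},\pi}\ge\ell-11H\kappa/j,\qquad V_r^{{\rm real},\pi}\ge u-10H\kappa/j.\tag{3}$$

**Safe exploration.** If $V_c^{{\rm real},\pi}\ge\ell-\beta$, Assumption 2.1 shows that the mixture with weight $\xi/(\xi+\beta)$ on $\pi$ is feasible. The choice $\beta=H$ is always valid. The weight $\alpha_j$ with $j\ge1$ is used only for a policy that passed its first $j$ rollouts, and then (3) applies. So all deployed policies and $\pi^{\rm out}$ are feasible. This argument uses only (E1), which does not depend on Assumption 2.2.

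**Number of rejections.** We show that if $B^\star\in\mathcal V_u$, then each rule always has a proposal and is rejected fewer than $J$ times.

*Rule 1.* By minimality of $\mathcal P$, for each $B\in\mathcal P$ some region is disjoint from $T_B$ and meets $T_{B'}$ for all other $B'\in\mathcal P$. This is a $k$-comatching. Hence $|\mathcal P|\le w_k$ and $|X_0|\le kw_k$, and there are at most $(kw_k+1)^{w_1}$ traces.

The trace of $B^\star$ is never removed, because $F\subseteq B^\star$. After a rejection of $\pi_B$, Equation (2) and Lemma 3.2 give $V_f^{{\rm sim},\pi_B}(F)\le t_f-5\lambda H$. By Lemma 3.3, $F$ contains some $x\in T_B$. Since $x\in X_0\setminus\hat B$, at least a $1/w_1$ fraction of the active traces exclude $x$, and these are removed. There are thus at most $w_1^2\log(kw_k+1)<J$ rejections.

*Losses under Rules 2 and 3.* In any rollout, $U_\tau\le G_{f,i}/H$. The total loss of rollout $i$ is therefore
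$$\psi(U_1)-\psi(U_\tau)-2\epsilon_s(\tau-1)\ge Z_i-6\lambda,$$
and the loss of a partial rollout is at least $-2\ge-\kappa$. By (2) and (E4), an uninterrupted update charges a total loss of at least $8\kappa-\kappa-6\lambda m=\kappa$. An interrupted update charges at least $-\kappa-6\lambda m-\kappa=-8\kappa$. After $J_1$ interrupted and $J_2$ uninterrupted updates, the total charged loss $\mathcal L$ satisfies
$$\mathcal L\ge\kappa(J_2-8J_1).\tag{4}$$

*Rule 2.* By (E5), $B^\star$ stays active. Suppose a round starts with $v$ active regions and is interrupted at $x$. Since $x\notin\hat B$, at least $v/w_1$ of them exclude $x$, and fewer than $v/(2w_1)$ of those remain. Thus at least a $1/(2w_1)$ fraction was removed during the round, and $J_1\le2w_1\log M$.

Let $\Psi$ be the average debt of the active regions. It starts at zero and is below $\kappa$ after every step. Charging $Y_h$ changes $\Psi$ by at least $q(x)\cdot Y_h/(2w_1q(x))=Y_h/(2w_1)$. A removed region has debt at most $\kappa+2\le2\kappa$, so removing one of $v$ regions lowers $\Psi$ by at most $2\kappa/v$. Summing over $v=2,\dots,M$ gives
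$$\mathcal L\le2w_1\kappa(1+2\log M).$$
With (4), this yields $J_1+J_2\le2w_1+22w_1\log M<J$. The bound $M\le(n+1)^{w_1}$ follows from Lemmas B.1 and C.1(i).

*Rule 3.* By (E5), $\hat B\subseteq B^\star$. Stopped values do not decrease when the stopping set shrinks, so $\pi_{B^\star}$ is always an admissible proposal. Each interruption adds a feature to $\hat B$, so $J_1\le n$. The loss $\mathcal L$ is at most the total debt, which is at most $2\kappa n$. By (4), $J_1+J_2\le11n<J$.

**Planning accuracy.** Couple the real and simulated trajectories until the first visit to $B^\star$. They separate with probability at most $H\epsilon_s\le\lambda$, so their values stopped at $B^\star$ differ by at most $\lambda H$. Hence $B^\star\in\mathcal V_u$ whenever $0<u\le\mathrm{OPT}-\lambda H$, and every such level ends in acceptance.

It follows that $u^+\ge\mathrm{OPT}-\lambda H$ throughout, and $u^-\ge\mathrm{OPT}-2\lambda H$ at termination. If some policy was accepted, then (3) with $j=m$ and the bound $1-\alpha_m\le11\lambda H/\xi$ give
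$$V_r^{{\rm real},\pi^{\rm out}}\ge u^--10\lambda H-\frac{11\lambda H^2}{\xi}\ge\mathrm{OPT}-\frac{23\lambda H^2}{\xi}\ge\mathrm{OPT}-\epsilon .$$
If none was accepted, then $u^-=0$ and the same inequality holds trivially.

**Sample complexity.** Since $H\kappa/\xi\le m/24$, we have $\sum_{j<m}1/\alpha_j=O(m\log m)$. By (E2), a screening, or an update under Rule 2 or 3, costs $O(\iota m\log m)$ episodes. An update under Rule 1 costs $O(\iota m'H/\xi)=O(\iota m'/\lambda)$ episodes. There are $O(\log(1/\lambda))$ levels, each with at most $J$ rounds.

As $\lambda^{-2}=576\Lambda$, this gives the bounds for Rules 2 and 3. For Rule 1, Lemma 3.4 gives $J=\widetilde O(w_1^7H^4\lambda^{-4}\log^2(2w_2))$, which yields the remaining bound. ∎

### B.5 Proof of Theorem 4.3

We truncate the algorithm at $N$ episodes.

**Common construction.** Let $L=\lfloor H/2\rfloor\ge H/3$ and $\theta=16\xi\epsilon/L^2$. The parameter range gives $\xi\le L/4$, $\epsilon\le L/32$ and $\theta\le1/8$.

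There are three absorbing states, called *base*, *up* and *down*. During the last $L$ steps they pay
$$(r,c)=\big(0,\tfrac12+\tfrac{2\xi}{L}\big),\qquad(1,1),\qquad(1,0),$$
respectively. All other utilities are zero. Set $\ell=L/2+\xi$. The baseline moves to *base* and has margin $\xi$.

A *gate* is a triple at a step $h\le H-L$ from which the simulator moves to *up* or *down* with equal probability. All other triples have feature $x_\circ$. Each episode either moves to *base* or takes one of $K$ *routes*, and then passes exactly one gate.

Given a comatching $(B_i,T_i)_{i\in[K]}$, the gate on route $j$ has a feature drawn uniformly from $T_j$. In world $i$ we set $B^\star=B_i$, and every gate with feature in $B_i$ moves *up* with probability $\frac12-2\theta$. The resulting KL divergence from a simulator gate is at most $16\theta^2$.

In world $i$, route $i$ has constraint value $L/2$. Every other route has value at most $L/2-L\theta$, since $|T_j|\le2$ and $T_j$ meets $B_i$. Suppose a policy takes route $i$ with probability $a$, and other routes with total probability $a'$. Its reward is $L(a+a')$, and feasibility implies
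$$2\xi(a+a')+L\theta a'\le\xi .$$
The choice $a=\frac12$, $a'=0$ is feasible and avoids $B_i$. So both OPT and the unrestricted optimum equal $L/2$.

A successful output has $a+a'\ge\frac12-\epsilon/L$. It follows that $a'\le2\xi\epsilon/(L^2\theta)=\frac18$ and $a>\frac14$. The route $\hat\imath$ that the output takes most often therefore equals $i$ with probability at least $3/4$.

**The term in $w_1$.** Use four states and $A=\lfloor n/(4H)\rfloor$ actions. At $s_1$, during the first $H-L$ steps, one action moves to *base* and one waits. Waiting at step $H-L$ also leads to *base*. The remaining actions provide $(H-L)(A-2)\ge n/32$ possible gates, and unused ones lead to *base*. Embed a 1-comatching of size $K=\min\{w_1,\lfloor n/32\rfloor\}\ge2$.

Let $\mathbb P_0$ be the law of the interaction when all gates are damaged, and let $N_i$ count visits to gate $i$. World $i$ differs from this only at gate $i$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le16\theta^2\,\mathbb E_0N_i$. Pinsker's and Jensen's inequalities give
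$$\frac34\le\frac1K\sum_i\mathbb P_i(\hat\imath=i)\le\frac1K+\sqrt{\frac{8\theta^2N}{K}}.$$
Hence $N\ge K/(128\theta^2)=\Omega(\Lambda\min\{w_1,n\})$.

**The term in $w_2$.** Embed a 2-comatching of size $K=\min\{w_2,\lfloor\sqrt{n/(6H)}\rfloor\}$. If $K\le3$, then $w_2\le3$ and the previous bound suffices. So assume $K\ge4$.

At step one, the agent chooses *base* or a route. Route $j$ leads uniformly to one of two private states. At step two, every action in these states is a gate, and the two states carry the features in $T_j$. The size is $H(2K+4)(K+1)\le6HK^2\le n$.

For every $i$, the KL divergence of the interaction in world $i$ from the interaction in the simulator is at most $16\theta^2N$. This also bounds the mutual information between a uniform $i$ and the data. Fano's inequality gives
$$16\theta^2N\ge\tfrac34\log K-\log2\ge\tfrac14\log K .$$
Hence $N=\Omega(\Lambda\log\min\{w_2,n/H\})$. The larger of the two bounds is at least half their sum. ∎

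### B.6 Proof of Proposition 4.4

Choose regions $B,B'$ and a feature $x\in B\setminus B'$. Use the four-state layout of Appendix B.5, with $K=\lfloor n/32\rfloor$ deterministic gates that all have feature $x$. World $i$ differs from the simulator only at gate $i$ and has $B^\star=B$. A run in world $i$ can be coupled to a run in the simulator until gate $i$ is first tried.

(a) Let $c\equiv1$ and $\ell=0$, and let only *up* pay reward, at rate one in the last $L$ steps. All simulator gates move *down*, while gate $i$ moves *up* in world $i$. A successful output takes gate $i$ with probability at least $3/4$. In the simulator, a uniformly random gate is tried, or is the output's most likely gate, with probability at most $(N+1)/K$. Hence $N\ge3K/4-1$.

(b) Let $c=1$ at *up* and *base* in the last $L$ steps, and $c=0$ elsewhere. Set $\ell=3L/4$. All simulator gates move *up*, while gate $i$ moves *down* in world $i$. Consider the reward that pays one at gate $i$ and nothing elsewhere.

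If the real world equals the simulator and $B^\star=B'$, then $\mathrm{OPT}=1$, so the output must take gate $i$ with probability at least $3/4$. In world $i$, feasibility forces this probability to be at most $1/4$. Both runs succeed with probability at least $3/4$, so exploration in the simulator tries gate $i$ with probability at least $1/2$. Exploration does not depend on the reward, and summing over $i$ gives $N\ge K/2$. ∎

## C Supporting lemmas

**Lemma C.1** (Sauer, 1972; Haussler and Welzl, 1987; Haussler, 1995). Let $\mathcal H$ be a family of subsets of a finite set $I$ with VC dimension at most $v$, where $v\ge1$, and let $\eta\in(0,\frac12]$.

(i) $|\mathcal H|\le(|I|+1)^v$.

(ii) For every probability measure on $I$, some set of at most $C(v/\eta)\log(v/\eta)$ points meets every member of $\mathcal H$ of measure at least $\eta$.

(iii) $\mathcal H$ can be partitioned into at most $(C/\eta)^v$ groups, within which any two members differ in at most $\eta|I|$ elements.

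**Lemma C.2** (Boucheron et al., 2005, Section 3). Suppose a finite class of functions with values in $[-b,b]$ takes at most $\Gamma$ distinct value vectors on any $p$ inputs. For $p$ i.i.d. inputs and $\iota\ge1$, with probability at least $1-e^{-\iota}$, every empirical mean is within $Cb\sqrt{(\log\Gamma+\iota)/p}$ of its expectation.
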